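# An elementary proof of the functional central limit theorem for a two-component mixture of linear regressions in which one component is known

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordes, Kojadinovic and Vandekerkhove [4] estimated a mixture of two linear regressions, one of them known, by the method of moments. Their main result is a functional central limit theorem for the estimator of the unknown error c.d.f. A short proof of that theorem is given here. It rests on an exact identity for the estimation error and on one union bound. Vapnik–Chervonenkis theory, general theorems on estimated indexing functions and the functional delta method are not needed, and the only functional limit theorem invoked is Donsker's theorem on the real line. The argument shows in addition that the remainder is $O_P\{n^{-1/4}(\log n)^{1/2}\}$, and it does not require the known error density to be differentiable. A fourth moment condition that is used but not stated in [4] is made explicit, and an example shows that the theorem fails without it.

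## 1. Introduction

When a sample is drawn from several unlabeled groups, each with its own regression line, it is natural to fit a finite mixture of regressions. Parametric versions of this model were studied in [12] and [5]. Unspecified error distributions were allowed in [6], and a survey of the semiparametric literature is available in [17]. Vandekerkhove [16] considered two components with symmetric errors, one component being known. Bordes, Kojadinovic and Vandekerkhove [4] removed the symmetry assumption. They estimated the Euclidean parameters from moments, and obtained an estimator $F_n$ of the unknown error c.d.f. $F$ by inverting the mixture. Their main result [4, Proposition 4.2] states that $\sqrt n(F_n-F)$ is uniformly asymptotically linear and has a Gaussian weak limit.

The only proof of that result known to us is the original one, which has four stages. First, three classes of functions are shown to be Donsker by Vapnik–Chervonenkis theory. Second, an $L_2$-continuity lemma and Theorem 2.1 of [15] are used to remove the estimated parameters from the empirical process. Third, the two terms making up $F_n$ are expanded separately. Fourth, the expansions are recombined by the functional delta method, at which point all the terms containing the known error density cancel.

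The proof proposed here has two ingredients. One is the exact identity (12), in which the cancellation is carried out before any approximation, so that only $F$ has to be expanded and no functional delta method is required. The other is Lemma B.1, which removes the estimated parameters and is proved from monotonicity and Markov's inequality alone. The same argument gives a rate for the remainder and dispenses with one smoothness assumption.

The devices used in Lemma B.1 are classical. The combination of a grid, monotonicity and a Bernstein-type bound, together with the type of rate that it yields, is that of Bahadur [1, Lemma 1]. Monotone sandwiching of regression and autoregression residuals goes back to Koul [7], Bickel [2] and Boldin [3]; see [8, 9, 11] for later developments. In [8] and in [15, Theorem 2.3], uniformity in the argument of the c.d.f. is first needed for a fixed local parameter, and is then extended by compactness. Here, one grid of mesh $1/n$ deals with the argument and the parameter at once, and the same lines cover both terms of $F_n$.

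One point about the hypotheses should be made at the outset. The statements in [4] only require the errors to have finite variances, but the proofs use a finite fourth moment for the response. We list this condition explicitly, and show that the statements are false in general without it.

Section 2 recalls the model and Section 3 the relations that identify its parameters. The estimators and the results are presented in Section 4, and two extensions are described in Section 5. All proofs are in the appendices, and none of them relies on a result of [4].

## 2. Problem and notation

After subtraction of the known regression line, the model reads

$$Y=(1-Z)\varepsilon^*+Z(\alpha_0+\beta_0X+\varepsilon). \tag{1}$$

The errors $\varepsilon^*$ and $\varepsilon$ are centered, have finite variances and are independent of the real random variable $X$. Their c.d.f.s are $F^*$ and $F$, and their p.d.f.s are $f^*$ and $f$. The label $Z$ is Bernoulli with parameter $\pi_0\in(0,1]$ and is independent of $(X,\varepsilon^*,\varepsilon)$, and $\beta_0\ne0$. Only $F^*$ is known. The c.d.f. of $X$ is denoted by $F_X$, and the conditional c.d.f. of $Y$ given $X=x$ is

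$$F_{Y|X}(y|x)=(1-\pi_0)F^*(y)+\pi_0F(y-\alpha_0-\beta_0x). \tag{2}$$

The data are $n\ge 2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, whose law is $P$. For a function $h$ of $(x,y)$, we write

$$Ph=\int h\,\mathrm dP,\qquad \mathbb P_nh=\frac1n\sum_{i=1}^nh(X_i,Y_i),\qquad \mathbb G_nh=\sqrt n(\mathbb P_nh-Ph).$$

If $h$ depends on the data, the integral $Ph$ is taken over $(x,y)$ only. The $P$-Brownian bridge $\mathbb G$ is the centered Gaussian process on $L_2(P)$ with covariance $P(h_1h_2)-Ph_1\,Ph_2$. Weak convergence is understood as in [14], and $\ell^\infty(\overline{\mathbb R})$ is the space of bounded functions on $\overline{\mathbb R}=[-\infty,\infty]$ with the uniform norm. At $\pm\infty$, c.d.f.s take their limiting values and p.d.f.s are set to zero. Finally, let

$$r_n=n^{-1/4}(\log n)^{1/2}\in(0,1].$$

## 3. Identifiability

It follows from (1) that, for some constant $c_0$,

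$$\mathbb E(Y|X)=\pi_0\alpha_0+\pi_0\beta_0X,\qquad \mathbb E(Y^2|X)=c_0+2\pi_0\alpha_0\beta_0X+\pi_0\beta_0^2X^2. \tag{3}$$

Suppose that the variances $\mathrm V(X)$ and $\mathrm V(X^2)$ are positive and finite, and define $\gamma_0\in\mathbb R^8$ as follows. The pair $(\gamma_{0,1},\gamma_{0,2})$ consists of the intercept and the slope solving the population normal equations for the regression of $Y$ on $X$. The pair $(\gamma_{0,3},\gamma_{0,4})$ is defined likewise for the regression of $Y^2$ on $X^2$, and $\gamma_{0,4+i}=\mathbb E(X^i)$ for $1\le i\le4$. By (3),

$$\gamma_{0,1}=\pi_0\alpha_0,\qquad\gamma_{0,2}=\pi_0\beta_0,\qquad \gamma_{0,4}=\frac{\mathrm{cov}(X^2,Y^2)}{\mathrm V(X^2)}=\beta_0\left\{\gamma_{0,2}+2\gamma_{0,1}\frac{\mathrm{cov}(X,X^2)}{\mathrm V(X^2)}\right\}.$$

Consider the rational map $g=(g^\alpha,g^\beta,g^\pi)$ given by

$$g^\beta(\gamma)=\frac{\gamma_4}{\gamma_2+2\gamma_1(\gamma_7-\gamma_5\gamma_6)/(\gamma_8-\gamma_6^2)},\qquad g^\pi(\gamma)=\frac{\gamma_2}{g^\beta(\gamma)},\qquad g^\alpha(\gamma)=\frac{\gamma_1}{g^\pi(\gamma)}.$$

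It is infinitely differentiable on the open set $\mathcal D\subset\mathbb R^8$ where no denominator vanishes. If $\gamma_0\in\mathcal D$, the relations above give $g(\gamma_0)=(\alpha_0,\beta_0,\pi_0)$.

We turn to $F$. For $t\in\overline{\mathbb R}$ and $\eta=(\alpha,\beta)\in\mathbb R^2$, let

$$\psi^J_{t,\eta}(x,y)=\mathbf 1(y\le t+\alpha+\beta x),\qquad \psi^K_{t,\eta}(x,y)=F^*(t+\alpha+\beta x),$$

and set $J(t,\eta)=P\psi^J_{t,\eta}$ and $K(t,\eta)=P\psi^K_{t,\eta}$. Integrating (2) shows that, for every $\eta$,

$$J(t,\eta)=(1-\pi_0)K(t,\eta)+\pi_0\int F\{t+(\alpha-\alpha_0)+(\beta-\beta_0)x\}\,\mathrm dF_X(x). \tag{4}$$

At $\eta_0=(\alpha_0,\beta_0)$, the integral equals $F(t)$, which is thus identified. Our proof will apply (4) at the estimated value of $\eta$.

## 4. Estimation

The estimators below are those of [4]. Propositions 4.1 and 4.2 carry the same numbers as their counterparts in that paper.

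### 4.1. Estimation of the Euclidean parameter vector

For $\gamma\in\mathbb R^8$, let

$$\varphi_\gamma(x,y)=(y-\gamma_1-\gamma_2x)^2+(y^2-\gamma_3-\gamma_4x^2)^2+\sum_{i=1}^4(x^i-\gamma_{4+i})^2.$$

Denote by $\dot\varphi_\gamma$ its gradient in $\gamma$ and by $\ddot\varphi$ its Hessian, which does not depend on $\gamma$. Set $\Gamma_0=P\ddot\varphi$ and $\Gamma_n=\mathbb P_n\ddot\varphi$. The definition of $\gamma_0$ amounts to $P\dot\varphi_{\gamma_0}=0$. Let $\gamma_n$ solve $\mathbb P_n\dot\varphi_{\gamma_n}=0$, and put

$$(\alpha_n,\beta_n,\pi_n)=g(\gamma_n),\qquad\eta_n=(\alpha_n,\beta_n).$$

When $\Gamma_n$ is singular or $\gamma_n\notin\mathcal D$, the estimators are given arbitrary values. With $\Psi_\gamma$ the Jacobian matrix of $g$ at $\gamma$, define

$$(\psi^\alpha,\psi^\beta,\psi^\pi)^\top=-\Psi_{\gamma_0}\Gamma_0^{-1}\dot\varphi_{\gamma_0}.$$

The following assumptions will be used.

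**A1.** (i) $\mathbb E(X^4)<\infty$; (ii) $\mathbb E(X^8)<\infty$ and $\mathbb E(Y^4)<\infty$.

**A2.** $\mathrm V(X)$ and $\mathrm V(X^2)$ are positive and finite.

The condition on $Y$ is discussed in Subsection 4.3. The next result is finite-dimensional. Its proof, in Appendix A, is the usual one for moment estimators and is essentially that of [4].

**Proposition 4.1.** *Let $\gamma_0\in\mathcal D$ and let A2 hold.*

*(i) Under A1 (i), $(\alpha_n,\beta_n,\pi_n)\to(\alpha_0,\beta_0,\pi_0)$ almost surely.*

*(ii) Under A1 (ii), the functions $\psi^\alpha,\psi^\beta,\psi^\pi$ belong to $L_2(P)$ and*

$$\sqrt n(\alpha_n-\alpha_0,\beta_n-\beta_0,\pi_n-\pi_0)=\mathbb G_n(\psi^\alpha,\psi^\beta,\psi^\pi)+O_P(n^{-1/2}). \tag{5}$$

*The left-hand side is therefore asymptotically centered normal with covariance matrix $\Sigma=\Psi_{\gamma_0}\Gamma_0^{-1}P(\dot\varphi_{\gamma_0}\dot\varphi_{\gamma_0}^\top)\Gamma_0^{-1}\Psi_{\gamma_0}^\top$. Substituting $(\gamma_n,\Gamma_n,\mathbb P_n)$ for $(\gamma_0,\Gamma_0,P)$ gives a strongly consistent estimator of $\Sigma$.*

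### 4.2. Estimation of the functional parameter

Solving (4) for $F$ at $\eta_0$ and passing to empirical quantities leads to

$$F_n(t)=\frac1{\pi_n}\left\{\mathbb P_n\psi^J_{t,\eta_n}-(1-\pi_n)\mathbb P_n\psi^K_{t,\eta_n}\right\}. \tag{6}$$

Its influence function will be shown to be

$$\psi^F_t=\frac{\psi^J_{t,\eta_0}-(1-\pi_0)\psi^K_{t,\eta_0}}{\pi_0}+\frac{K(t,\eta_0)-F(t)}{\pi_0}\,\psi^\pi+f(t)\{\psi^\alpha+\mathbb E(X)\psi^\beta\}. \tag{7}$$

This is the function $\psi^F_{t,\gamma_0}$ of [4, Equation (15)], because (4) gives $K(t,\eta_0)-J(t,\eta_0)=\pi_0\{K(t,\eta_0)-F(t)\}$. One more assumption is needed.

**A3.** (i) $f^*$ and $f$ are bounded by a constant $L$; (ii) $f$ has a bounded derivative.

In [4], $f^*$ is also required to have a bounded derivative. The main result, proved in Appendix B, is the following.

**Proposition 4.2.** *Let $\gamma_0\in\mathcal D$ and let A1, A2 and A3 hold. Then*

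$$\sup_{t\in\mathbb R}\left|\sqrt n\{F_n(t)-F(t)\}-\mathbb G_n\psi^F_t\right|=O_P(r_n)=o_P(1),$$

*and $t\mapsto\mathbb G_n\psi^F_t$ converges weakly in $\ell^\infty(\overline{\mathbb R})$ to a tight version of $t\mapsto\mathbb G\psi^F_t$.*

### 4.3. The fourth moment of the response

The condition $\mathbb E(Y^4)<\infty$ is not among the assumptions listed in [4]. It enters in Appendix A of that paper, where $\dot\varphi_{\gamma_0}(X,Y)$ is asserted to have a finite covariance matrix. The third coordinate of this vector is $-2(Y^2-\gamma_{0,3}-\gamma_{0,4}X^2)$, so the assertion requires $\mathbb E(Y^4)<\infty$. Proposition 4.2 thus covers every case in which the original proof applies. The next result, proved in Appendix C, shows that the condition cannot simply be omitted.

**Proposition 4.3.** *Let $\gamma_0\in\mathcal D$, let A2 hold, and suppose that $\mathbb E(X^8)<\infty$ but $\mathbb E(Y^4)=\infty$. Then $\psi^\pi\notin L_2(P)$. Moreover, $\psi^F_t\notin L_2(P)$ for every $t$ such that*

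$$K(t,\eta_0)-F(t)-\{\alpha_0+\beta_0\mathbb E(X)\}f(t)\ne0. \tag{8}$$

For instance, let $X$ and $\varepsilon^*$ be standard normal, let $\varepsilon$ be Student with three degrees of freedom, and let $(\alpha_0,\beta_0,\pi_0)=(0,1,1/2)$. Then $\gamma_{0,1}=0$ and $\gamma_{0,2}=\gamma_{0,4}=1/2$, and all the assumptions listed in [4] are met. The left-hand side of (8) is $F^*(t/\sqrt2)-F(t)$, which is not identically zero. Hence the limiting process $t\mapsto\mathbb G\psi^F_t$ does not exist. We make no claim about the exceptional models in which $\mathbb E(Y^4)=\infty$ and (8) fails for all $t$.

## 5. Conclusion and possible extensions

The asymptotic normality of the Euclidean and functional estimators of [4] was derived from elementary inequalities and classical limit theorems. The separate results of that paper on density estimation and on the weighted bootstrap were not reconsidered. We close with two variations on the proof of Proposition 4.2.

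### 5.1. Other estimators and less smoothness

Appendix B uses the moment estimators only through (5). Consider any estimators satisfying (5) with some square integrable influence functions and a remainder $o_P(1)$. Suppose that $\mathbb E|X|<\infty$, that A3 (i) holds and that $f$ is uniformly continuous. Then Proposition 4.2 remains true with remainder $o_P(1)$.

Only the Taylor bound for the third term of (12) has to be changed. Let $\omega$ be the modulus of continuity of $f$, which is bounded, and let $\delta_n=\|\eta_n-\eta_0\|$. The error made in linearizing that term is at most

$$\sqrt n\,\delta_n\int(1+|x|)\,\omega\{\delta_n(1+|x|)\}\,\mathrm dF_X(x),$$

which is $o_P(1)$ by dominated convergence.

### 5.2. Several explanatory variables

Lemma B.1 also holds for $X\in\mathbb R^d$. In its proof, read $|x|$ as the $\ell_1$ norm and discretize each coordinate of the slope. There are then at most $3^dn^{d+1}$ brackets, and the constant $5$ in (10) becomes $2d+3$. The rest of Appendix B carries over for any Euclidean estimators satisfying the analogue of (5).

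## Appendix A: Proof of Proposition 4.1

*Proof.* The entries of $\dot\varphi_\gamma$ and $\ddot\varphi$ are linear combinations, with coefficients affine in $\gamma$, of the monomials

$$1,\ x,\ x^2,\ x^3,\ x^4,\ y,\ xy,\ y^2,\ x^2y^2.$$

The variable $W=(1-Z)\varepsilon^*+Z\varepsilon$ is independent of $X$, has finite variance, and satisfies $|Y-W|\le|\alpha_0+\beta_0X|$. The monomials are therefore $P$-integrable under A1 (i). Under A1 (ii), $\mathbb E(W^4)<\infty$ and they are square integrable.

The matrix $\Gamma_0/2$ is block diagonal. Its blocks are the Gram matrices of $(1,X)$ and $(1,X^2)$ and an identity matrix, so it is invertible by A2. Since $\dot\varphi_\gamma$ is affine in $\gamma$,

$$\gamma_n-\gamma_0=-\Gamma_n^{-1}\mathbb P_n\dot\varphi_{\gamma_0}$$

whenever $\Gamma_n$ is invertible. By the strong law of large numbers, $\Gamma_n\to\Gamma_0$ and $\mathbb P_n\dot\varphi_{\gamma_0}\to0$ almost surely. Hence $\gamma_n\to\gamma_0$ almost surely, and (i) follows from the continuity of $g$.

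Under A1 (ii), both $\Gamma_n-\Gamma_0$ and $\mathbb P_n\dot\varphi_{\gamma_0}$ are $O_P(n^{-1/2})$, so that

$$\gamma_n-\gamma_0=-\Gamma_0^{-1}\mathbb P_n\dot\varphi_{\gamma_0}+O_P(n^{-1}).$$

Taylor's formula for $g$ gives (5), and the central limit theorem gives the normal limit. Finally, the estimator of $\Sigma$ is a function of $\gamma_n$ and of the sample means of pairwise products of the monomials. These converge almost surely, and the function is continuous at their limit. $\square$

## Appendix B: Proof of Proposition 4.2

One lemma is needed.

**Lemma B.1.** *Suppose that $\mathbb E|X|<\infty$, that A3 (i) holds and that $\eta_n-\eta_0=O_P(n^{-1/2})$. Then, for $\psi=\psi^J$ and for $\psi=\psi^K$,*

$$\sup_{t\in\mathbb R}\left|\mathbb G_n(\psi_{t,\eta_n}-\psi_{t,\eta_0})\right|=O_P(r_n).$$

*Proof.* For a Borel function $q:\mathbb R\to\overline{\mathbb R}$, let $\psi[q]$ stand for $\mathbf 1\{y\le q(x)\}$ in the first case and for $F^*\{q(x)\}$ in the second. Thus $\psi_{t,\eta}=\psi[t+\alpha+\beta x]$. In both cases, $\psi[q]$ takes values in $[0,1]$ and is nondecreasing in $q$. Since $F_{Y|X}(\cdot|x)$ and $F^*$ are $L$-Lipschitz, we have, for real-valued $q_1$ and $q_2$,

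$$P\big|\psi[q_1]-\psi[q_2]\big|\le L\int|q_1-q_2|\,\mathrm dF_X. \tag{9}$$

*A grid.* Let $b$ range over $\{\beta_0+k/n:k=-n,\dots,n\}$. By (9), the c.d.f. $s\mapsto P\psi[s+bx]$ is continuous. Choose points $-\infty=s_0<\dots<s_n=\infty$, depending on $b$, at which it equals $0,1/n,\dots,1$. Form the brackets $[l,u]$ with

$$l=\psi\big[s_{j-1}+bx-|x|/n\big],\qquad u=\psi\big[s_j+bx+|x|/n\big],\qquad 1\le j\le n.$$

There are at most $3n^2$ of them. The shift by $|x|/n$ has no effect at an infinite endpoint, so (9) gives $P(u-l)\le c/n$ with $c=1+2L\,\mathbb E|X|$. Every member of

$$\mathcal F=\{\psi_{t,\eta}:t\in\mathbb R,\ \alpha\in\mathbb R,\ |\beta-\beta_0|\le1\}$$

lies in a bracket: take $b$ within $1/n$ of $\beta$, and then $j$ with $s_{j-1}\le t+\alpha\le s_j$.

*A union bound.* Let $h$ be a fixed function with $|h|\le1$. The inequality $e^z\le1+z+z^2$ on $[-1,1]$ yields $Pe^{r_nh}\le\exp(r_nPh+r_n^2P|h|)$. By independence,

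$$\mathbb E\exp(r_n\sqrt n\,\mathbb G_nh)\le\exp(nr_n^2P|h|).$$

By Markov's inequality, the bound

$$\mathbb G_nh\le r_n\big(5+\sqrt n\,P|h|\big) \tag{10}$$

therefore fails with probability at most $\exp(-5r_n^2\sqrt n)=n^{-5}$. Hence, on an event of probability at least $1-9/n$, it holds for all the differences $h=u_1-l_2$ formed from two brackets $[l_1,u_1]$ and $[l_2,u_2]$, of which there are at most $9n^4$.

*Conclusion.* On that event, take any $\phi_1,\phi_2\in\mathcal F$, with brackets $[l_1,u_1]$ and $[l_2,u_2]$, and let $h=u_1-l_2$. The function $h-(\phi_1-\phi_2)$ is nonnegative and has $P$-mean at most $2c/n$. Using (10) and $r_n\le1$, we obtain

$$\mathbb G_n(\phi_1-\phi_2)\le\mathbb G_nh+\frac{2c}{\sqrt n}\le r_n\big(5+\sqrt n\,P|\phi_1-\phi_2|\big)+\frac{4c}{\sqrt n}. \tag{11}$$

Exchanging $\phi_1$ and $\phi_2$ gives the same bound for the absolute value. As (11) holds for all pairs simultaneously, we may take $\phi_1=\psi_{t,\eta_n}$ and $\phi_2=\psi_{t,\eta_0}$ as soon as $|\beta_n-\beta_0|\le1$, an event whose probability tends to one. By (9), $\sqrt n\,P|\phi_1-\phi_2|$ is then $O_P(1)$ uniformly in $t$. $\square$

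We shall also use two textbook facts.

**(D)** *Donsker's theorem* [13, Theorem 19.3]. If $H_n$ is the empirical c.d.f. of $n$ i.i.d. real random variables with an arbitrary c.d.f. $H$, then $\sqrt n(H_n-H)$ converges weakly to a tight limit in the space of càdlàg functions on $\overline{\mathbb R}$ with the uniform norm.

**(T)** *Tightness* [14, Lemmas 1.3.8 and 1.4.3, Theorem 1.5.4]. Finitely many sequences, each converging weakly to a tight limit, are jointly asymptotically tight. An asymptotically tight sequence in $\ell^\infty(\overline{\mathbb R})$ whose finite-dimensional distributions converge has a tight weak limit.

*Proof of Proposition 4.2.* We begin with the weak convergence. The process $t\mapsto\mathbb G_n\psi^J_{t,\eta_0}$ is the ordinary empirical process of the variables $Y_i-\alpha_0-\beta_0X_i$. If $\mathbb B_n$ is that of the variables $-\alpha_0-\beta_0X_i$, Fubini's theorem gives

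$$\mathbb G_n\psi^K_{t,\eta_0}=\int\mathbb B_n(t-s)\,\mathrm dF^*(s).$$

(This is a standard device; see for instance [10, Lemma 3.3].) The coefficients in (7) are bounded in $t$. Hence $t\mapsto\mathbb G_n\psi^F_t$ is the image, under a fixed bounded linear map, of two ordinary empirical processes and the vector $\mathbb G_n(\psi^\alpha,\psi^\beta,\psi^\pi)$. By (D), (T) and the central limit theorem, it is asymptotically tight. Its finite-dimensional distributions converge to those of $t\mapsto\mathbb G\psi^F_t$ by the central limit theorem, and weak convergence follows from (T). The same representations show that $\sup_t|\mathbb G_n\psi^K_{t,\eta_0}|$ and $\sup_t|\mathbb G_n\psi^F_t|$ are $O_P(1)$.

We now prove the expansion. Let $\Delta_n(x)=(\alpha_n-\alpha_0)+(\beta_n-\beta_0)x$. Write $\mathbb P_n=P+n^{-1/2}\mathbb G_n$ in (6), and replace $J(t,\eta_n)$ by its value from (4). This gives the exact identity

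$$\begin{aligned}\pi_n\sqrt n\{F_n(t)-F(t)\}={}&\mathbb G_n\big\{\psi^J_{t,\eta_n}-(1-\pi_n)\psi^K_{t,\eta_n}\big\}\\&+\sqrt n(\pi_n-\pi_0)\{K(t,\eta_n)-F(t)\}\\&+\pi_0\sqrt n\int\big[F\{t+\Delta_n(x)\}-F(t)\big]\,\mathrm dF_X(x).\end{aligned} \tag{12}$$

By (5), $\eta_n-\eta_0$ and $\pi_n-\pi_0$ are $O_P(n^{-1/2})$. All the remainders below are uniform in $t$.

By Lemma B.1 and the bound $\sup_t|\mathbb G_n\psi^K_{t,\eta_0}|=O_P(1)$, the first term on the right of (12) equals

$$\mathbb G_n\big\{\psi^J_{t,\eta_0}-(1-\pi_0)\psi^K_{t,\eta_0}\big\}+O_P(r_n).$$

By (9), $|K(t,\eta_n)-K(t,\eta_0)|\le L\int|\Delta_n|\,\mathrm dF_X=O_P(n^{-1/2})$. In view of (5), the second term equals

$$\{K(t,\eta_0)-F(t)\}\,\mathbb G_n\psi^\pi+O_P(n^{-1/2}).$$

By A3 (ii), $|F(t+z)-F(t)-f(t)z|\le z^2\sup|f'|/2$, while $\int\Delta_n^2\,\mathrm dF_X=O_P(n^{-1})$. In view of (5), the third term equals

$$\pi_0f(t)\,\mathbb G_n\{\psi^\alpha+\mathbb E(X)\psi^\beta\}+O_P(n^{-1/2}).$$

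By (7), the three terms add up to $\pi_0\mathbb G_n\psi^F_t+O_P(r_n)$. Since $\pi_0/\pi_n=1+O_P(n^{-1/2})$ and $\sup_t|\mathbb G_n\psi^F_t|=O_P(1)$, dividing by $\pi_n$ completes the proof. $\square$

## Appendix C: Proof of Proposition 4.3

*Proof.* Write $(\chi_1,\dots,\chi_8)^\top=-\Gamma_0^{-1}\dot\varphi_{\gamma_0}$. By the block structure of $\Gamma_0$, each $\chi_i$ with $i\notin\{3,4\}$ is a linear combination of $1,x,\dots,x^4,y,xy$, and so belongs to $L_2(P)$. Furthermore,

$$\chi_4(x,y)=\frac{\{x^2-\mathbb E(X^2)\}(y^2-\gamma_{0,3}-\gamma_{0,4}x^2)}{\mathrm V(X^2)}.$$

With $W$ as in Appendix A, we now have $\mathbb E(W^4)=\infty$, and hence

$$\mathbb E\big[\{X^2-\mathbb E(X^2)\}^2W^4\big]=\mathrm V(X^2)\,\mathbb E(W^4)=\infty.$$

Since $|W|\le|Y|+|\alpha_0+\beta_0X|$ and $\mathbb E(X^8)<\infty$, it follows that $\chi_4\notin L_2(P)$. The function $g^\pi$ does not depend on $\gamma_3$, and its derivative in $\gamma_4$ at $\gamma_0$ is $-\pi_0/\gamma_{0,4}\ne0$. Therefore $\psi^\pi\notin L_2(P)$.

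Differentiating the identities $g^\pi g^\alpha=\gamma_1$ and $g^\pi g^\beta=\gamma_2$ gives

$$\pi_0\psi^\alpha=\chi_1-\alpha_0\psi^\pi,\qquad\pi_0\psi^\beta=\chi_2-\beta_0\psi^\pi.$$

Substituting in (7) shows that $\pi_0\psi^F_t$ is the sum of a function in $L_2(P)$ and of $\psi^\pi$ multiplied by the left-hand side of (8). The second claim follows. $\square$
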